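# On the convergence rates of asynchronous iterations with randomly placed variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linear iteration with matrix $A$ converges under all asynchronous schedules only if $\rho(|A|)<1$. This paper shows that Euclidean quantities can replace this condition when the variables are assigned to the nodes once, at random, and the schedule is independent of the assignment. Let $c$ be the spectral norm of $A$, and $\nu$ the largest Euclidean norm of its rows and columns. For every such schedule, with bounded or unbounded delays, the error at any given time obeys, with high probability and up to a prefactor, the bound for a maximum norm contraction of modulus $c+O(\nu\sqrt{\ln N})$, provided that this modulus is below one. Here $N$ is proportional to the number of updates, and it can be taken independent of time under partial asynchronism. For $c\le1/2$, we determine the worst-case stability threshold of periodic bounded-delay schedules up to an absolute constant. For bounded delays and finite horizons, we also obtain rates for a class of nonlinear Euclidean pseudo-contractions and for the proximal gradient method with a strongly convex quadratic term.**

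## I. Introduction

An asynchronous iteration lets every node compute with whatever information it has received. This removes waiting, but the classical guarantees ask far more of the iteration than synchronous convergence does. Chazan and Miranker [1] proved that $x\mapsto Ax+b$ converges under all schedules if and only if $\rho(|A|)<1$, that is, if and only if it contracts a weighted maximum norm. Nonlinear versions appear in [2], [3]. Feyzmahdavian and Johansson [4] derived explicit rates for block-maximum norm pseudo-contractions under bounded and unbounded delays, and asked for corresponding rates in the Euclidean norm. The obstacle is that $\rho(|A|)$ can exceed the spectral norm by a factor $\sqrt n$.

One way around this obstacle is damping [3], [5], [6]. For instance, the step size in [6] is inversely proportional to the delay bound and to the square root of the number of machines. Another is to draw a fresh random coordinate for every update [7]–[11], or to impose a probabilistic model on the delays [12]. Even the recent analysis of Carson and Ma [11], which allows distributed memory, assumes independent uniform update directions and bounded delays, and its stability condition involves absolute column sums. We know of no earlier rate for undamped iterations with $\rho(|A|)>1$ in the general model of [3], [4], where nodes own fixed variables and delays are arbitrary, link-dependent and possibly unbounded.

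We keep that model and shuffle the variables once, before the computation starts. Oswald and Zhou [13] considered such a shuffle for sequential relaxation without delays. If the schedule is independent of the shuffle, we show that linear iterations satisfy rate bounds of the form in [4], at any given time and with high probability, with modulus
$$r=\|A\|+O\big(\nu\sqrt{\ln N}\big),$$
whenever $r<1$. The $\ell_1$ norms of the rows are thus replaced by the spectral norm and by Euclidean norms of rows and columns. When $\nu\sqrt{\ln N}$ is small, an asynchronous epoch has almost the guarantee of a synchronous step, even though $\rho(|A|)$ may be nearly $\sqrt n$. For every $A$, a spectral norm below a constant times $\sqrt{\ln\ln N/\ln N}$ suffices.

The proof rests on an inequality for sums over walks with arbitrary permutation-invariant weights. We borrow the encoding of set partitions by arcs and lattice paths from Flajolet [14], and the evaluation of graph sums as operator products from Mingo and Speicher [15]. The form of the resulting bound resembles that of Bandeira and van Handel [16] for matrices with independent entries.

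Section II sets up the model. Section III contains the main theorem, a matching lower bound and a nonlinear extension. Section IV gives applications to optimization and multiuser detection, and Section V lists open questions.

### A. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbb N_0=\{0,1,\dots\}$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The matrix $|A|$ has entries $|a_{ij}|$, the spectral radius is $\rho(\cdot)$, the entrywise product is $\odot$, and $J_m$ is the $m\times m$ all-ones matrix.

For $0<\nu\le c$, let $\mathcal M(c,\nu)$ be the set of real square matrices with $\|A\|\le c$ whose rows and columns have Euclidean norm at most $\nu$. Every matrix with $\|A\|\le c$ belongs to $\mathcal M(c,c)$. Numerical constants have not been optimized.

## II. Totally Asynchronous Algorithms involving Euclidean Contractions

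Let $f:\mathbb R^n\to\mathbb R^n$ have a fixed point $x^\star$. As in [3], [4], we consider
$$x_i(t+1)=\begin{cases}f_i\big(x_1(\tau^i_1(t)),\dots,x_n(\tau^i_n(t))\big),&t\in T^i,\\ x_i(t),&t\notin T^i,\end{cases}\tag{1}$$
where $0\le\tau^i_j(t)\le t$. The sets $T^i$ and the functions $\tau^i_j$ form the *schedule*, and $e(t)=x(t)-x^\star$ is the error. Three classes of schedules are of interest.

**Assumption 1 (Total Asynchronism)** *Every $T^i$ is infinite, and $\tau^i_j(t)\to\infty$ as $t\to\infty$ in $T^i$.*

**Assumption 2 (Partial Asynchronism)** *There is an integer $B\ge1$ such that, for all $i$ and $j$:*

a) *any $B$ consecutive times include an element of $T^i$;*

b) *$t-\tau^i_j(t)\le B-1$ and $\tau^i_i(t)=t$ for $t\in T^i$.*

**Assumption 3 (Linearly Growing Delays)** *Assumption 2a) holds, and there is $\alpha\in(0,1)$ with $t-\tau^i_j(t)\le\alpha t$ for all $i$, $j$ and $t\in T^i$.*

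A schedule is *periodic* if its update pattern and its delays $t-\tau^i_j(t)$ are eventually periodic in $t$.

An *event* is either an initial pair $(i,0)$ or a pair $u=(i,t+1)$ with $t\in T^i$. In the second case, the $j$th *parent* $u_j$ is the last event $(j,s)$ with $s\le\tau^i_j(t)$. Initial events have *depth* $d(u)=0$, and the others have $d(u)=1+\min_jd(u_j)$. The last event of each node up to time $t$ is *current* at $t$. We define

- $k(t)$, the number of *epochs*, as the least depth of an event current at $t$;
- $U(t)\le n(t+1)$ as the number of events up to time $t$.

Assumption 1 implies $k(t)\to\infty$. For a maximum norm pseudo-contraction of modulus $c$, induction over the events gives the classical estimate (see [2], [3])
$$\|e(t)\|_\infty\le c^{k(t)}\|e(0)\|_\infty.\tag{2}$$

The divergent schedules in [1] are tailored to the signs of the entries of $A$. The next assumption lets the schedule depend on $A$, but not on which node holds which variable.

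**Assumption 4 (Random Placement)** *The schedule is fixed. A uniformly random permutation $\pi$ of $[n]$ is then drawn, and node $i$ is responsible for variable $\pi(i)$ throughout the run.*

We index vectors by nodes, so a linear iteration runs with the matrix $A^\pi=[a_{\pi(i)\pi(j)}]$. Random schedules independent of $\pi$ are covered by conditioning, however correlated their delays are. A processor holding several variables is represented by several nodes. Delays caused by the cost of evaluating particular components of $f$ are not covered.

## III. Main Results

Our main theorem is a counterpart of (2). Its modulus is any $r>c$ satisfying
$$C_0\,\nu^2\ln N\le r(r-c)\ln(r/c),\qquad C_0=4320.\tag{3}$$

**Theorem 1** *Let $f(x)=Ax+b$ with $A\in\mathcal M(c,\nu)$, and consider any schedule under Assumption 4. Suppose that $N\ge3$ and $r\in(c,1)$ satisfy (3). Fix $t\in\mathbb N_0$ and $\delta\in(0,1)$, and put*
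$$M_t=\frac{4}{(1-r)\sqrt\delta}\exp\Big(\frac{8U(t)}{\delta N}\Big).$$
*With probability at least $1-\delta$, the following hold for all $b$ and $x(0)$:*
$$\|e(t)\|\le M_t\sqrt n\;r^{k(t)}\|e(0)\|,\tag{4}$$
$$\|e(s)\|\le M_t\sqrt{U(t)}\;r^{k(s)}\|e(0)\|\quad\text{for all }s\le t.\tag{5}$$

Condition (3) holds for each of the choices
$$r=c+66\,\nu\sqrt{\ln N},\qquad\qquad r=200\,c\sqrt{\frac{\ln N}{\ln\ln N}}\quad(N\ge16).\tag{6}$$
For the first, use $r\ln(r/c)\ge r-c$. For the second, use $\nu\le c$, $r-c\ge r/2$ and $\ln(r/c)\ge\frac14\ln\ln N$.

If $N\ge8U(t)/(\delta\epsilon k(t))$, the exponential in $M_t$ merely changes $r$ to $re^\epsilon$. Hence the modulus depends on the schedule only through the logarithm of the average number of updates per epoch.

The proof uses three lemmas. Fix $A_1,\dots,A_K\in\{A,A^T\}$. A *walk* is a sequence $w=(w_0,\dots,w_K)\in[n]^{K+1}$, with weight
$$a(w)=\prod_{s=1}^K(A_s)_{w_{s-1}w_s}.$$
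A pair $(p,q)$ with $p<q$ is an *arc* of $w$ if $w_p=w_q$ and $w_s\ne w_p$ for $p<s<q$. Let $\mathcal A(w)$ be the set of arcs. A function $\theta$ of walks is *invariant* if $\theta(\sigma\circ w)=\theta(w)$ for all permutations $\sigma$ of $[n]$. Finally, define
$$Z_K(c,\nu)=\sum_{H=1}^\infty q_H\big(c+6\nu\sqrt H\big)^K,\qquad q_H=\min\Big\{2^{1-H},\Big(\frac{c}{\nu\sqrt H}\Big)^H\Big\}.$$
Note that $q_1=1$ and $\sum_Hq_H\le2$.

**Lemma 1** *Let $A\in\mathcal M(c,\nu)$, $\Lambda\ge1$ and $\bar\nu=\Lambda\nu\le c$. If $\theta$ is invariant and $|\theta(w)|\le\Lambda^{|\mathcal A(w)|}$ for all $w$, then for every $i$,*
$$\Big|\sum_{w:\,w_0=w_K=i}\theta(w)a(w)\Big|\le Z_K(c,\bar\nu).\tag{7}$$

*Proof: Step 1) Expansion in arcs.* Two walks with the same arcs differ by a permutation of $[n]$. Thus $\theta(w)=\vartheta(\mathcal A(w))$, where we set $\vartheta=0$ on sets of pairs that are not of the form $\mathcal A(w)$. By inclusion–exclusion,
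$$\theta(w)=\sum_{\mathcal B\subseteq\mathcal A(w)}\hat\vartheta(\mathcal B),\qquad\hat\vartheta(\mathcal B)=\sum_{\mathcal C\subseteq\mathcal B}(-1)^{|\mathcal B\setminus\mathcal C|}\vartheta(\mathcal C).$$
Since $|\hat\vartheta(\mathcal B)|\le(2\Lambda)^{|\mathcal B|}$, the left side of (7) is at most
$$\sum_{\mathcal B}(2\Lambda)^{|\mathcal B|}|\Sigma(\mathcal B)|,\qquad\Sigma(\mathcal B)=\sum_{w:\,w_0=w_K=i,\ \mathcal B\subseteq\mathcal A(w)}a(w).\tag{8}$$
Only sets $\mathcal B$ with distinct left ends and distinct right ends contribute.

Say that step $s\in[K]$ *opens* if $s-1$ is a left end in $\mathcal B$, and *closes* if $s$ is a right end. The *type* of $\mathcal B$ records which steps open and which close. It determines the heights
$$h_s=\#\{(p,q)\in\mathcal B:p<s<q\}.$$
Indeed, $h_0=h_K=0$, the height rises by one at a step that only opens, it falls by one at a step that only closes, and otherwise it is unchanged.

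*Step 2) The sum over one type.* The sets of a given type are generated from left to right by choosing, at each closing step $s$, an unmatched left end $p<s$ to be joined to $s$. Given the choices through step $s$, let $P_s$ be the set of unmatched left ends $p\le s$.

For $v\in[n]$ and $\mathbf v=(v_p)_{p\in P_s}$, let $\Psi_s(v,\mathbf v)$ be the total weight of the partial walks $(w_0,\dots,w_s)$ such that

- $w_0=i$, $w_s=v$, and all pairs chosen so far are arcs;
- for each $p\in P_s$, we have $w_p=v_p$, and this value does not recur at positions $p+1,\dots,s$.

We regard $\Psi_s$ as a vector indexed by $(v,\mathbf v)$. On its support, the entries of $\mathbf v$ are distinct. Also $\|\Psi_0\|=1$ and $\Psi_K(i)=\Sigma(\mathcal B)$.

To pass from $s-1$ to $s$, form
$$\Xi(v,\mathbf v)=\sum_{v'}\Psi_{s-1}(v',\mathbf v)(A_s)_{v'v}.$$
Then $\|\Xi\|\le c\|\Psi_{s-1}\|$. If step $s$ opens, $\Psi_{s-1}(\cdot,\mathbf v)$ is supported on the single point $v_{s-1}$, so the bound on row norms gives $\|\Xi\|\le\nu\|\Psi_{s-1}\|$.

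If step $s$ does not close, $\Psi_s$ is the restriction of $\Xi$ to those $v$ that are not entries of $\mathbf v$. If it closes and $p$ is chosen, the new vector $\Psi_s^p$ is obtained by restricting $\Xi$ to $v=v_p$ and deleting the redundant argument $v_p$. In either case, if $s$ is a left end, we then append the argument $v_s=v$, which preserves the norm.

At a closing step, we therefore have $\|\Psi^p_s\|^2=\sum_{\mathbf v}\Xi(v_p,\mathbf v)^2$. Distinctness of the $v_p$ gives the first inequality below. Cauchy–Schwarz and the bound on column norms give the second:
$$\sum_p\|\Psi^p_s\|^2\le\|\Xi\|^2,\qquad\|\Psi_s^p\|\le\nu\|\Psi_{s-1}\|.$$
If there are $j$ choices of $p$, it follows that
$$\sum_p\|\Psi_s^p\|\le\min\big\{\sqrt j\,\|\Xi\|,\ j\nu\|\Psi_{s-1}\|\big\}.$$
Here $j=h_{s-1}+1$ if the step also opens, and $j=h_{s-1}$ otherwise.

Split the factor $2\Lambda$ of each pair into $\Lambda$ at its opening step and $2$ at its closing step. The contribution of one type to (8) is then at most the product over $s$ of the following factors.

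| Step $s$ | Factor |
|---|---|
| neither opens nor closes | $c$ |
| only opens | $\bar\nu$ |
| only closes | $2\min\{\bar\nu h_{s-1},\,c\sqrt{h_{s-1}}\}$ |
| opens and closes | $2\bar\nu\sqrt{h_{s-1}+1}$ |

*Step 3) The sum over types.* Consider the types with $\max\{1,h_0,\dots,h_K\}=H$. The last two factors are at most $2\bar\nu H$ and $2\bar\nu\sqrt{2H}$, respectively.

If $H\ge2$, then for each $h\in[H]$ some step descends from height $h$. Its factor is at most
$$2\bar\nu H\min\{h/H,\ c/(\bar\nu\sqrt H)\}.$$
As $H!/H^H\le2^{1-H}$, the product of these $H$ minima is at most $q_H$, evaluated at $\bar\nu$. For $H=1$ no such saving is needed, since $q_1=1$.

Ascents and descents are equal in number, so their factors $\bar\nu$ and $2\bar\nu H$ may both be replaced by $\bar\nu\sqrt{2H}$. Summing over the four possibilities at each step, these types contribute at most $q_H(c+4\bar\nu\sqrt{2H})^K$. Since $4\sqrt2<6$, this proves (7). ∎

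**Lemma 2** *Let $0<\nu\le c<r$ and $N\ge3$ satisfy (3). Put $\epsilon=1-c/r$ and $\ell=\lceil2\epsilon^{-1}\ln N\rceil$. Then*
$$Z_{2\ell}(c,\nu)\le r^{2\ell}/N,\qquad Z_{2k}(c,\nu)\le2r^{2k}\quad(0\le k\le\ell).$$

*Proof:* Let $x=c/r$, $H_0=(\epsilon r/(12\nu))^2$ and $\lambda=\max\{\ln2,\ln(\epsilon/(12x))\}$. We first check that $\lambda\epsilon\ge\frac15\ln(1/x)$. For $x\ge1/25$, the decreasing function $\ln(1/x)/(1-x)$ is at most $\frac{25}{24}\ln25<5\ln2$. For $x\le1/25$, we have $\epsilon\ge24/25$ and
$$\lambda\ge\ln(1/x)-\ln12.5\ge\frac{\ln2}{\ln25}\ln(1/x),$$
which also suffices. By (3), it follows that $\lambda H_0\ge6\ln N$.

Now $2\ln N\le\ell\epsilon\le3\ln N$, and
$$\kappa_H:=\frac{c+6\nu\sqrt H}{r}=1-\epsilon+\frac\epsilon2\sqrt{H/H_0}.$$
For $H\le H_0$, this gives $\kappa_H^{2\ell}\le e^{-\ell\epsilon}\le N^{-2}$. For $H>H_0$, we have $c/(\nu\sqrt H)\le12x/\epsilon$, so $q_H\le2e^{-\lambda H}$. Moreover,
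$$\kappa_H^{2\ell}\le\exp(-2\ell\epsilon+\ell\epsilon H/H_0)\le N^{-4}e^{\lambda H/2}.$$
Thus $\sum_Hq_H\kappa_H^{2\ell}\le2N^{-2}+5N^{-4}\le1/N$. The second claim follows because $k\mapsto\sum_Hq_H\kappa_H^{2k}$ is convex and is at most $2$ at $k=0$ and at $k=\ell$. ∎

The third lemma turns information about walks of length at most $\ell$ into a bound at any time. For a linear iteration with a random matrix $\tilde A$, define a matrix $V$ indexed by events as follows. If $u$ is a non-initial event of node $i$, put $V_{u,u_j}=\tilde a_{ij}$ for all $j$. All other entries are zero. Let $V^k_u$ denote row $u$ of $V^k$.

**Lemma 3** *Fix a schedule, $r\in(0,1)$, $N>0$ and $\ell\ge1$. Suppose that every event $u$ satisfies*
$$\mathbb E\|V_u^\ell\|^2\le r^{2\ell}/N,\qquad\mathbb E\|V^k_u\|^2\le2r^{2k}\quad(0\le k<\ell).\tag{9}$$
*Then, for each $t$ and $\delta\in(0,1)$, (4) and (5) hold with probability at least $1-\delta$.*

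*Proof:* The error produced at event $u$ is $\phi_ue(0)$ for a row vector $\phi_u$. The matrix $\phi$ with these rows satisfies $\phi=V\phi+I_0$, where $(I_0)_{uj}$ is one if $u=(j,0)$ and zero otherwise. Hence
$$\phi=V^\ell\phi+\psi,\qquad\psi=\sum_{k<\ell}V^kI_0.$$
Put
$$z_u=r^{-d(u)}\|\phi_u\|,\qquad X_u=r^{-2\ell}\|V_u^\ell\|^2,\qquad Y_u=r^{-2d(u)}\|\psi_u\|^2.$$
Row $u$ of $V^kI_0$ vanishes for $k<d(u)$ and has norm at most $\|V^k_u\|$. By (9) and Minkowski's inequality,
$$\mathbb EX_u\le1/N,\qquad\mathbb EY_u\le\beta:=2/(1-r)^2.$$

Order the events by time, breaking ties arbitrarily. If $(V^\ell)_{uv}\ne0$, then $v$ precedes $u$ and $d(u)\le d(v)+\ell$. Cauchy–Schwarz therefore yields
$$z_u^2\le2X_u\sum_{v<u}z_v^2+2Y_u.\tag{10}$$
Induction on the partial sums gives
$$\sum z_u^2\le2\Big(\sum Y_u\Big)\exp\Big(2\sum X_u\Big),$$
where all sums run over the events up to time $t$.

Apply Markov's inequality to four sums: those of $X_u$ and of $Y_u$, over all events up to $t$ and over the $n$ current events. With probability at least $1-\delta$, none exceeds $4/\delta$ times the bound on its mean. Writing $y=8U(t)/(\delta N)$, we then have
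$$\sum z_u^2\le8U(t)\beta e^y/\delta.$$
Summing (10) over the current events gives
$$\sum_{u\text{ current}}z_u^2\le\frac{8n\beta}\delta(1+ye^y)\le\frac{8n\beta}\delta e^{2y}.$$
Finally, $\|e(s)\|^2$ is at most $r^{2k(s)}\|e(0)\|^2$ times the sum of $z_u^2$ over the events current at $s$. The last two displays thus give (5) and (4). ∎

*Proof (of Theorem 1):* For any deterministic function $\chi$ of walks,
$$\mathbb E\sum_w\chi(w)a(\pi\circ w)=\sum_w\theta(w)a(w),\qquad\theta(w)=\mathbb E\chi(\pi^{-1}\circ w),\tag{11}$$
and this $\theta$ is invariant.

Let $u$ be an event of node $i$, and let $k\ge1$. A sequence of $k$ nodes determines at most one chain of successive parents starting at $u$. Take $K=2k$, with $A_s=A$ for $s\le k$ and $A_s=A^T$ for $s>k$. Expanding the squares gives
$$\|V^k_u\|^2=\sum_w\chi(w)a(\pi\circ w).$$
Here $\chi(w)\in\{0,1\}$ indicates that $w_0=w_{2k}=i$, and that the chains determined by $(w_1,\dots,w_k)$ and $(w_{2k-1},\dots,w_k)$ exist and end at the same event. This function depends only on the schedule and on $u$.

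Since $\pi^{-1}(w_0)=i$ with probability $1/n$, we have $0\le n\theta\le1$. Apply Lemma 1 to $n\theta$ with $\Lambda=1$, and average over the starting point. This gives $\mathbb E\|V_u^k\|^2\le Z_{2k}(c,\nu)$. As $\|V_u^0\|=1$, Lemma 2 yields (9), and Lemma 3 completes the proof. ∎

We next obtain counterparts of the geometric and polynomial rates in [4].

**Theorem 2** *Let $f(x)=Ax+b$ with $A\in\mathcal M(c,\nu)$, let Assumption 4 hold, and let $\delta,\epsilon\in(0,1)$.*

a) *Under Assumption 2, suppose that $r\in(c,1)$ satisfies (3) with $N=16nB/(\delta\epsilon)$. Put $\varrho=(re^\epsilon)^{1/(2B-1)}$. For each $t$, with probability at least $1-\delta$,*
$$\|e(t)\|\le\frac{7\sqrt{n/\delta}}{r(1-r)}\,\varrho^t\,\|e(0)\|.$$
*If the schedule is periodic, then with probability at least $1-\delta$, $\limsup_{t\to\infty}\|e(t)\|^{1/t}\le\varrho$ for all $x(0)$.*

b) *Under Assumption 3, let $t\ge1$ and suppose that $r\in(c,1)$ satisfies (3) with $N=8n(t+1)/\delta$. With probability at least $1-\delta$,*
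$$\|e(t)\|\le\frac{11\sqrt{n/\delta}}{1-r}\Big(\frac{\alpha t}B\Big)^{-\xi}\|e(0)\|,\qquad\xi=\frac{\ln r}{\ln(1-\alpha)}.$$

*Proof:* a) A value current at $t\ge2B-1$ was computed from values current at times at least $t-2B+1$. Hence $k(t)\ge\lfloor t/(2B-1)\rfloor$. Also
$$\frac{8U(t)}{\delta N}\le\frac12+\frac{\epsilon t}{2B-1},$$
so the first claim follows from (4).

Suppose that the period is $P$. Let $\Phi(t)$ be the linear map from $e(0)$ to $(e(t-B+1),\dots,e(t))$. For large $t_0$, there is a matrix $G$ with $\Phi(t_0+qP)=G^q\Phi(t_0)$ for all $q\ge0$. By the Jordan form, $\|\Phi(t)\|^{1/t}$ has a limit along these times. By Fatou's lemma, with probability at least $1-\delta$, (5) holds at infinitely many of them, and then the limit is at most $\varrho$. Between these times, the norm grows by at most a constant factor.

b) Define $t_0=0$ and $t_{k+1}=B+t_k/(1-\alpha)$. By induction, $t\ge t_k$ implies $k(t)\ge k$. Therefore
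$$t<t_{k(t)+1}\le(B/\alpha)(1-\alpha)^{-k(t)}.$$
This gives $r^{k(t)}\le(\alpha t/B)^{-\xi}$, and (4) applies. ∎

**Example 1** Suppose that $\|A\|\le c<1$ and $|a_{ij}|\le\kappa/n$, as for an integral equation with a bounded kernel discretized on a uniform grid. For large $n$, we may take $\nu=\kappa/\sqrt n$. Every $r\in(c,1)$ then satisfies (3) for $N$ up to $\exp((r-c)^2n/(C_0\kappa^2))$, whatever the value of $\rho(|A|)$.

The gap to the classical condition can grow with $n$. Let $n=qm$ and $A=cW\otimes J_m/(m\sqrt q)$, where $W$ is a Hadamard matrix of order $q$. Then $\|A\|=c$, $\nu=c/\sqrt m$ and $\rho(|A|)=c\sqrt q$. For $m$ of order $\ln^2n$ and $N$ polynomial in $n$, we obtain $r=c+o(1)$, although $\rho(|A|)$ has order $\sqrt n/\ln n$.

For $c\le1/2$ and $B\ge2$, apply Theorem 2a) with $r=3/4$, $\epsilon=1/4$ and $\delta=0.01$. It shows that every periodic partially asynchronous schedule gives geometric convergence with probability at least $0.99$ whenever
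$$\nu^2\ln(nB)\le c_1\ln(1/c),\tag{12}$$
where $c_1>0$ is an absolute constant. Convergence also holds if $n\nu^2<1$, since $A$ then contracts the maximum norm. The next theorem shows that, up to constants, these are the only two cases in which convergence is guaranteed.

**Theorem 3** *Let $0<\nu\le c\le1/2$ and $B\ge2$. Suppose that*
$$n\nu^2\ge64,\qquad\nu^2\ln(nB)\ge900\ln(1/c).$$
*Then there are a symmetric $n\times n$ matrix $A\in\mathcal M(c,\nu)$ and a periodic schedule satisfying Assumption 2 with the following property. Under Assumption 4, with probability at least $0.99$, the iterates are unbounded for almost every $x(0)$.*

*Proof:* Choose a power of two $q\in(16/c^2,32/c^2]$. Put $m=\lceil c^2/\nu^2\rceil$ and $d=qm\le64/\nu^2\le n$. Let $W$ be a symmetric Hadamard matrix of order $q$ with its diagonal replaced by zeros, so that $\|W\|\le2\sqrt q$. Then
$$G=\frac{c}{2m\sqrt q}\,W\otimes J_m\in\mathcal M(c,\nu),$$
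and every row sum of $|G|$ equals $c(q-1)/(2\sqrt q)>1$. Let $A$ be block diagonal with $\lfloor n/d\rfloor$ copies of $G$, padded with zeros. Each variable in a copy has a *class* in $[q]$, namely its index in $W$.

The schedule adapts the sign-reversing delays of [1]. Let $P=\lfloor B/2\rfloor$, and take labelings $\lambda_1,\dots,\lambda_P:[n]\to[q]$ of the nodes. All nodes update at all times, with $\tau^i_i(t)=t$. For $j\ne i$ and $t+1\equiv p\pmod P$, set
$$\tau^i_j(t)=\begin{cases}(t+1-2P)_+,&W_{\lambda_p(i)\lambda_p(j)}>0,\\(t+1-P)_+,&\text{otherwise.}\end{cases}$$

Say that $\lambda_p$ *matches* a copy if each variable of that copy lies on a node whose label equals its class. Draw all labels independently and uniformly. For fixed $\pi$, the at least $nB/(6d)$ pairs of a labeling and a copy match independently, each with probability $q^{-d}$. Moreover,
$$\ln(30dq^d)\le2d\ln q\le896\,\nu^{-2}\ln(1/c)\le\ln(nB).$$
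The probability of no match is therefore at most $e^{-5}<0.01$. By averaging, some fixed choice of labelings gives a match for at least $99\%$ of the placements.

Suppose that $\lambda_p$ matches a copy. Let $y_k$ be the error of that copy at time $(p+(k-1)P)_+$. Write $G=G_++G_-$, where $G_+$ contains the positive entries and $G_-$ the negative ones. Then
$$y_{k+1}=G_-y_k+G_+y_{k-1},\qquad y_{-1}=y_0.$$
The largest eigenvalue of the symmetric matrix $G_+/z^2+G_-/z$ exceeds one at $z=-1$ and tends to zero as $z\to-\infty$. Hence there are $z<-1$ and $v\ne0$ with $z^2v=zG_-v+G_+v$.

The quantity $\eta_k=v^T(zy_k+G_+y_{k-1})$ satisfies $\eta_{k+1}=z\eta_k$, and $\eta_0=(zv+G_+v)^Ty_0$. If $zv+G_+v$ were zero, we would get $G_-v=(z+1)v$ and so $Gv=v$, contradicting $\|G\|<1$. Thus $|\eta_k|\to\infty$ for almost every initial point. ∎

We now turn to nonlinear maps that are *dominated* by a matrix $A$, meaning that
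$$|f_i(x)-x_i^\star|\le\big|[A(x-x^\star)]_i\big|\quad\text{for all $x$ and $i$.}\tag{13}$$
If $\|A\|<1$, such a map is a Euclidean pseudo-contraction. The class contains all maps $f_i(x)=\varphi_i([Ax]_i)$ with 1-Lipschitz $\varphi_i$, including projected Jacobi iterations.

**Theorem 4** *Let (13) and Assumptions 2 and 4 hold, with $A\in\mathcal M(c,\nu)$ and $c=\|A\|$. Let $\eta\in(0,1]$ satisfy $\bar r:=(1+\eta)^2c<1$. Fix an integer $t_{\max}\ge1$ and $\delta\in(0,1)$, put $N=3n^2t_{\max}/\delta$, and suppose that*
$$200B\nu\sqrt{\ln N}\le\eta^2c.\tag{14}$$
*With probability at least $1-\delta$, for all $x(0)$ and all $t\le t_{\max}$,*
$$\|e(t)\|\le(1-\bar r^2)^{-1/2}\,\bar r^{\lfloor t/(3B)\rfloor}\|e(0)\|.$$

*Proof:* The *views* at time $t$ are $e(t)$ and the vectors $(e_j(\tau^i_j(t)))_j$ for those $i$ with $t\in T^i$. Let $R(t)$ be their largest norm.

Fix a view $y$ at time $t\ge1$, and let $I=\{s\in\mathbb N_0:t-3B<s<t\}$. Let $y^j$ be the view from which the entry $y_j$ was computed. If $y_j$ is an initial value, which requires $t<2B$, put $y^j=e(0)$. In both cases, $y^j$ is a view at a time in $I$, and $y^j_k=e_k(s_{jk})$ with $s_{jk}\in I$ determined by the schedule.

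Put $\Lambda=3B/\eta$. For $j,k\in[n]$ and $s\in I$, define
$$\omega_{ks}=\frac{\#\{j:s_{jk}=s\}}n+\frac1\Lambda,\qquad W_{j,(k,s)}=\frac{a^\pi_{jk}\,\mathbf 1[s_{jk}=s]}{\sqrt{\omega_{ks}}}.$$
Applying $W$ to the vector with entries $\sqrt{\omega_{ks}}\,e_k(s)$ gives
$$\sum_j[A^\pi y^j]_j^2\le\|W\|^2\Big(\frac1n\sum_j\|y^j\|^2+\frac1\Lambda\sum_{s\in I}\|e(s)\|^2\Big)\le(1+\eta)\|W\|^2\max_{s\in I}R(s)^2.\tag{15}$$

We next bound $\|W\|$. By (14), $66\Lambda\nu\sqrt{\ln N}\le\eta c$. So Lemma 2 applies with $\Lambda\nu$ in place of $\nu$ and $r=(1+\eta)c$, and its $\ell$ is at most $6\eta^{-1}\ln N$. Since $c=\|A\|\le\nu\sqrt n$, (14) also gives $2\ell\le\eta n/2$. Hence $n/(n-2\ell)\le1+\eta$.

Let $A_s$ alternate between $A$ and $A^T$. Then $\operatorname{tr}(WW^T)^\ell=\sum_w\chi(w)a(\pi\circ w)$, where
$$\chi(w)=\mathbf 1[w_0=w_{2\ell}]\prod_{l=1}^\ell\kappa_{w_{2l-1}}(w_{2l-2},w_{2l}),\qquad\kappa_k(j,j')=\frac{\mathbf 1[s_{jk}=s_{j'k}]}{\omega_{k,s_{jk}}}.$$
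These kernels satisfy $0\le\kappa_k\le\Lambda$ and $\sum_{j'}\kappa_k(j,j')\le n$.

To bound $\theta$ in (11), reveal $\pi^{-1}(w_0),\pi^{-1}(w_1),\dots$ in order. If $w_{2l}$ has not occurred before, $\pi^{-1}(w_{2l})$ is uniform on at least $n-2\ell$ nodes, so the $l$th factor has conditional mean at most $1+\eta$. Otherwise $2l$ is the right end of an arc, and the factor is at most $\Lambda$. Thus
$$0\le\theta(w)\le(1+\eta)^\ell\Lambda^{|\mathcal A(w)|}.$$
Lemmas 1 and 2 give $\mathbb E\|W\|^{2\ell}\le n(1+\eta)^\ell r^{2\ell}/N$. Hence $\|W\|^2\le(1+\eta)r^2$ except with probability $n/N$.

There are at most $2nt_{\max}$ views to consider, so this holds for all of them with probability at least $1-\delta$. Then (13) and (15) yield
$$R(t)^2\le\mathbf 1[t<2B]\,\|e(0)\|^2+\bar r^2\max_{s\in I}R(s)^2.$$
By induction, $R(t)^2\le\|e(0)\|^2/(1-\bar r^2)$ for all $t\le t_{\max}$. A second induction shows that the bound on $R(t)$ improves by a factor $\bar r$ every $3B$ steps. ∎

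Some structure beyond pseudo-contractivity is necessary.

**Example 2** Let $n\ge3$. Define $f(y)=-cy$, except when all coordinates are nonzero and a single coordinate $y_i$ differs in sign from the others. In that case, set $f_i(y)=-c\|y\|\operatorname{sign}y_i$ and $f_j(y)=0$ for $j\ne i$. Then $\|f(y)\|\le c\|y\|$. Since $f$ commutes with permutations, placement has no effect.

Let every node update at every time, with $\tau^i_i(t)=t$ and $\tau^i_j(t)=(t-1)_+$ for $j\ne i$. Starting from $x(0)=\mathbf 1$, we get $x(t)=(-1)^ta_t\mathbf 1$ with $a_t>0$ and $a_{t+1}\ge c\sqrt{n-1}\,a_{t-1}$. The iteration diverges whenever $c>1/\sqrt{n-1}$.

## IV. Asynchronous Algorithms for Optimization and Multiuser Detection

With damping, the walk inequality applies to problems of any condition number. Consider minimizing
$$F(x)=\tfrac12x^TQx+\sum_ig_i(x_i),$$
where $\mu I\preceq Q\preceq LI$ with $\mu>0$, and the $g_i$ are proper, closed and convex. This covers box-constrained and $\ell_1$-regularized strongly convex quadratic programs. At $t\in T^i$, node $i$ executes
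$$x_i(t+1)=\operatorname{prox}_{\gamma g_i}\Big(x_i(t)-\gamma\sum_jQ_{ij}x_j(\tau^i_j(t))\Big),\tag{16}$$
where the data have been relabeled by $\pi$.

**Corollary 1** *Let $Q\in\mathcal M(L,\nu)$, and let Assumptions 2 and 4 hold. Fix an integer $k_{\max}\ge1$ and $\delta\in(0,1)$, and put $N=16nk_{\max}B^2/\delta$. Let $\Gamma$ be the smaller of the two values in (6) with $c=L$, and take $\gamma=1/(4\Gamma B)$. With probability at least $1-\delta$, for all $x(0)\in\operatorname{dom}F$ and all $k\le k_{\max}$,*
$$F(x(kB))-F^\star\le\Big(1+\frac\mu{20\Gamma B}\Big)^{-k}\big(F(x(0))-F^\star\big).$$

*Proof:* Let $S$ be a fixed zero-one matrix and $W=Q^\pi\odot S$. Expanding $\operatorname{tr}(WW^T)^\ell$ and using (11) with Lemmas 1 and 2 gives $\mathbb P(\|W\|>\Gamma)\le n/N$. Below we use at most $2k_{\max}B^2$ such matrices $S$, all determined by the schedule. We may therefore assume that all the corresponding norms are at most $\Gamma$. The rest is the descent argument of [5], [6], and we drop the superscript $\pi$.

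Put $\Delta(t)=x(t+1)-x(t)$, with $\Delta(t)=0$ for $t<0$. On the coordinates updated at time $t$, the delayed gradient in (16) equals $Qx(t)-\zeta(t)$, where
$$\zeta(t)=\sum_{s=t-B+1}^{t-1}(Q\odot S^{t,s})\Delta(s),\qquad S^{t,s}_{ij}=\mathbf 1[t\in T^i,\ \tau^i_j(t)\le s].$$
The optimality condition for (16) and convexity of the $g_i$ give
$$F(x(t+1))-F(x(t))\le-\Big(\frac1\gamma-\frac L2\Big)\|\Delta(t)\|^2+\zeta(t)^T\Delta(t).$$
Let $F_k=F(x(kB))-F^\star$ and $D_k=\sum_{t=kB}^{(k+1)B-1}\|\Delta(t)\|^2$. Summing over $B$ steps, and using $L\le\Gamma$ and $2ab\le a^2+b^2$, we obtain
$$F_{k+1}\le F_k-3\Gamma BD_k+\tfrac12\Gamma BD_{k-1}.$$
Hence $E_k=F_k+2\Gamma BD_{k-1}$ satisfies $E_k-E_{k+1}\ge\Gamma B(D_k+D_{k-1})$.

Let $t_i$ be the last update time of node $i$ before $(k+1)B$. The vector with entries
$$v_i=-\Delta_i(t_i)/\gamma+\sum_jQ_{ij}\big(x_j((k+1)B)-x_j(\tau^i_j(t_i))\big)$$
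is a subgradient of $F$ at $x((k+1)B)$. Its second part is a sum of $2B$ terms $(Q\odot S)\Delta(s)$, with $(k-1)B\le s<(k+1)B$ and $S_{ij}=\mathbf 1[\tau^i_j(t_i)\le s]$. Thus $\|v\|\le6\Gamma B\sqrt{D_k+D_{k-1}}$.

Strong convexity gives $F_{k+1}\le\|v\|^2/(2\mu)$. Since $\Gamma B\ge\mu$, it follows that
$$E_{k+1}\le20(\Gamma B/\mu)(E_k-E_{k+1}).$$
As $E_0=F_0$, the claim follows. ∎

For general smooth costs on $n$ machines, the step size in [6] has order $1/(LB\sqrt n)$. For a quadratic smooth part and random placement, Corollary 1 replaces $\sqrt n$ by $\sqrt{\ln N/\ln\ln N}$, and by a constant when $\nu\sqrt{\ln N}\le L$.

When the data themselves are random, Lemma 3 can reach the synchronous threshold even though $\nu$ is not small. Consider $n$ wireless users with spreading sequences of length $m$. These form the columns of a matrix $S$ with independent uniform entries $\pm m^{-1/2}$, and we let $n/m\to\beta\in(0,1)$. Linear parallel interference cancellation solves $S^TSx=S^Ty$ by iterating with $A=I-S^TS$. Its synchronous convergence threshold is $\beta=(\sqrt2-1)^2$ [17]. On the other hand, $\rho(|A|)$ grows like $\sqrt n$, so the classical asynchronous theory allows no positive load.

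**Corollary 2** *Let $\beta<(\sqrt2-1)^2$ and $2\sqrt\beta+\beta<r<1$. There is $\sigma>0$ such that, for all large $n$, the following holds. For every schedule independent of $S$, every $t$ and every $\delta\in(0,1)$, the bounds (4) and (5) hold with $N=e^{\sigma n}$, with probability at least $1-\delta$.*

*Proof:* Let $X=S^TS-I=-A$. Its entries are polynomials with nonnegative coefficients in independent symmetric signs, so all their mixed moments are nonnegative. In the walk expansion used for Theorem 1, dropping the restriction on the chains can therefore only increase the expectation. This is the classical majorant argument for even moments, and it gives
$$\mathbb E\|V_u^k\|^2\le\mathbb E(X^{2k})_{ii}=n^{-1}\mathbb E\operatorname{tr}X^{2k}.$$
Let $p=2\ell+1$, and let $\lambda_j$ be the eigenvalues of $X$. Since $\mathbb E\operatorname{tr}X^p\ge0$ and $\lambda_{\max}\ge0$,
$$n^{-1}\mathbb E\sum_j|\lambda_j|^p\le2\,\mathbb E\lambda_{\max}^p.$$

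Now $\lambda_{\max}=\|S\|^2-1$. The median of $\|S\|$ tends to $1+\sqrt\beta$ [18]. By the concentration inequality for convex Lipschitz functions [19], $\|S\|$ exceeds its median by $s$ with probability at most $4e^{-ms^2/16}$. Hence, for $p\le m$,
$$(\mathbb E\lambda_{\max}^p)^{1/p}\le2\sqrt\beta+\beta+o(1)+O(\sqrt{p/m}).$$
Take $\ell=\lfloor\eta m\rfloor$ with $\eta>0$ so small that the right side is at most some fixed $r'<r$ for large $n$. Hölder's inequality gives $\mathbb E\|V^k_u\|^2\le2(r')^{2k}$ for $k\le\ell$. Thus (9) holds for every $N\le\frac12(r/r')^{2\ell}$, and Lemma 3 applies. ∎

## V. Conclusions and Future Directions

After one random placement, and for schedules independent of it, linear asynchronous iterations admit high-probability rate bounds in terms of the spectral norm and the Euclidean row and column norms. The resulting stability condition is sharp up to constants for $c\le1/2$. Under partial asynchronism, the same walk inequality covers dominated nonlinear maps and proximal gradient methods with a quadratic smooth part.

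Several questions remain open. We do not know whether the factor $(r-c)^2$ implicit in (3) is optimal as $r$ approaches $c$, or whether the factor $B$ in (14) can be removed. Example 2 rules out general Euclidean pseudo-contractions, but it leaves open the case of general Lipschitz contractions.
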